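# An Elementary Proof of Accessibility and Controllability Results for $N$-Link Horizontal Planar Manipulators with One Unactuated Joint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Chen and Goodwine on $N$-link ($N\ge3$) horizontal planar manipulators with one unactuated joint. The joints are frictionless and the link parameters are positive. If the first joint is actuated, the manipulator is accessible from almost every state, and it is small-time locally controllable (STLC) from an explicit nonempty set of equilibrium points. Otherwise it has neither property at any state. The proof uses no Lie brackets, and so needs neither the rank condition nor Sussmann's theorem. Both positive statements come from linearizing along an input with two switches. The set of equilibrium points obtained contains that of Chen and Goodwine, and it has full measure among the equilibrium points.

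## I. Introduction

A horizontal manipulator with an unactuated joint is a basic example of an underactuated mechanical system. Its linearization at rest is uncontrollable, so its local controllability is decided by nonlinear terms.

The work in [1], [2] studied STLC for three links. The work in [3] used time reversal to prove global controllability when the first joint is actuated. Chen and Goodwine [4] obtained accessibility and STLC results for any $N\geq 3$ and any position of the unactuated joint. Their proof computes several families of Lie brackets and shows by a degree count that others vanish at rest. It then assigns weights to the vector fields and applies the sufficient condition of Sussmann [5], in the form given in [6]. A separate involutivity computation treats an unactuated first joint.

A second line of research concerns general mechanical systems. The work in [7] characterized local controllability when one input is missing, and the work in [8] expressed low-order conditions through the indefiniteness of a quadratic form. The work in [9] used an indefinite form to bring such systems to rest. The indefiniteness criterion used below is therefore not new. However, the sufficiency proofs in [7], [8] choose a suitable input basis and apply the test of [10], which is itself derived from [5]. That route also leaves the criterion to be checked for the manipulator.

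This paper proves the $N$-link theorem of [4] directly, from three observations.

1. The momentum of the unactuated joint obeys a one-line equation. It is conserved if that joint is the first one.
2. Along a short input with sign pattern $+,-,-,+$ in a suitable direction, the linearization is controllable. This gives accessibility.
3. If the quadratic form is indefinite, the direction can be chosen so that an arm starting at rest is again at rest at half time. The arm then retraces its path, and the second observation gives STLC.

Linearizing along a closed trajectory is Coron's return method [11]; see [12] for an application to underwater vehicles. Time reversal was applied to these manipulators in [3], and the momentum coordinate is standard [13]. The contribution here is the two-switch argument, which replaces the bracket theory by Rolle's theorem, the intermediate value theorem and the inverse function theorem. We also check, for every $N\ge3$ with the first joint actuated, that the conditions found in [4] hold at some configuration.

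Section II gives the definitions and the linear test. Section III describes the model and the two-switch input. Section IV proves the theorem.

## II. Background on Nonlinear Controllability

Consider a system
$$\dot x=f(x)+Gu, \tag{1}$$
where $x\in\mathbb R^n$ are local coordinates, $f$ is smooth and $G$ is a constant matrix. Fix any bound $\rho>0$. An input is *admissible* if it is piecewise constant and $|u|<\rho$. Let $\mathcal R(x_0,T)$ be the set of states that admissible inputs reach from $x_0$ within time $T$.

The system is *accessible* from $x_0$ if $\mathcal R(x_0,T)$ has an interior point for every $T>0$. It is *STLC* from $x_0$ if $x_0$ is such a point for every $T>0$. Since $\mathcal R(x_0,T)$ grows with $T$, only small $T$ needs to be considered.

Call an input on $[0,T]$, with trajectory $x(t)$ from $x_0$, *regular* if $\psi\equiv0$ is the only solution of
$$\dot\psi=-Df(x(t))^\top\psi,\qquad G^\top\psi\equiv0. \tag{2}$$
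The following is the standard linear test along a trajectory (see, e.g., [11]).

**Lemma 1.** *If an admissible input $u$ on $[0,T]$ is regular, then $x(T)$ is an interior point of $\mathcal R(x_0,T)$.*

*Proof.* The derivative of the endpoint in the direction of a step function $w$ is $z(T)$, where $\dot z=Df(x)z+Gw$ and $z(0)=0$. For any solution $\psi$ of the differential equation in (2),
$$\psi(T)^\top z(T)=\int_0^T\psi^\top Gw\,dt .$$
If $\psi(T)$ is orthogonal to every $z(T)$, then $G^\top\psi\equiv0$, and so $\psi(T)=0$. Hence some step functions $w_1,\dots,w_n$ give independent vectors $z(T)$. The inputs $u+\sum c_iw_i$ are admissible for small $c\in\mathbb R^n$. By the inverse function theorem, their endpoints cover a neighborhood of $x(T)$. ∎

## III. Manipulator Model

### A. Dynamics

The model is that of [4]: a planar chain of $N$ rigid links with revolute joints and a fixed base, without gravity or friction. Link $i$ has mass $m_i$, moment of inertia $I_i$ and length $l_i$. Its center of mass lies on its axis at distance $l_{c_i}$ from joint $i$. All these parameters are positive.

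Let $q_i$ be the joint angles, $\varphi_i=q_1+\dots+q_i$ the absolute angles, and $\omega_i=\dot\varphi_i$. The kinetic energy is
$$K=\tfrac12\dot q^\top M(q)\dot q=\tfrac12\sum_{i,l}a_{il}\cos(\varphi_l-\varphi_i)\,\omega_i\omega_l , \tag{3}$$
where $M$ is positive definite and the constants $a_{il}=a_{li}$ are positive (Appendix A).

Let joint $k$ be unactuated, let $e_1,\dots,e_N$ be the standard basis, and write $M'=\partial M/\partial q_k$. As velocity coordinates we use the actuated velocities $v=(\dot q_a)_{a\ne k}$ and the momentum
$$p=\partial K/\partial\dot q_k=e_k^\top M\dot q.$$
Let $Y(q)$ be the matrix with columns
$$Y_a=e_a-\frac{M_{ka}}{M_{kk}}e_k,\qquad a\ne k .$$
These columns and $e_k$ form a basis of $\mathbb R^N$, and $Y^\top Me_k=0$.

As in [4], partial feedback linearization [14] makes $u=\dot v$ the input (Appendix A). Lagrange's equation for joint $k$ is $\dot p=\partial K/\partial q_k$. The dynamics are therefore
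$$\dot q=Yv+\frac{p}{M_{kk}}e_k,\qquad \dot p=\tfrac12\dot q^\top M'\dot q,\qquad \dot v=u . \tag{4}$$
Substituting the first equation into the second gives the form (1), with $x=(q,p,v)$. The equilibrium points are the states $(q,0,0)$.

Define the symmetric matrix
$$B(q)=Y^\top M'Y,$$
whose rows and columns are indexed by the actuated joints. Its entries are real analytic in $q$. By (3) and (4), whenever $p=0$,
$$\tfrac12v^\top Bv=\frac{\partial K}{\partial q_k}=-\sum_{i<k\le l}a_{il}\sin(\varphi_l-\varphi_i)\,\omega_i\omega_l . \tag{5}$$
We call $B$ *indefinite* if this quadratic form takes both signs.

### B. An Input with Two Switches

Let $\sigma(t)$ equal $+1,-1,-1,+1$ on the four successive quarters of $[0,T]$, and consider
$$u(t)=\varepsilon\,\sigma(t)\,\xi,\qquad 0<\varepsilon\le1,\quad \xi\in\mathbb R^{N-1}. \tag{6}$$

**Lemma 2.** *Let $x_0$ be any state, with configuration $q_0$. Let $\Xi$ be a compact set of vectors $\xi$ with $|\xi|<\rho$ and $B(q_0)\xi\ne0$. For every sufficiently small $T$, all inputs (6) with $\xi\in\Xi$ are regular from $x_0$.*

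*Proof.* Choose a closed ball $U$ about $x_0$ on which $B(q)\xi\neq0$ for all $\xi\in\Xi$. For small $T$, every admissible trajectory from $x_0$ stays in $U$ on $[0,T]$.

Let $\psi$ solve (2). Its $v$-component vanishes, so write $\psi=(\mu,\lambda,0)$. Then
$$\psi^\top f=\mu^\top\dot q+\tfrac12\lambda\,\dot q^\top M'\dot q,$$
with $\dot q$ given by (4). The $v$-rows and the $p$-row of (2) read
$$Y^\top(\mu+\lambda M'\dot q)=0,\qquad \dot\lambda=-\frac{e_k^\top(\mu+\lambda M'\dot q)}{M_{kk}} . \tag{7}$$

First we show that $\lambda$ vanishes at both switches. Written out, the first equation in (7) is
$$\lambda Bv+Y^\top\Big(\mu+\frac{\lambda p}{M_{kk}}M'e_k\Big)=0 .$$
The functions $q,p,\mu,\lambda$ are continuously differentiable, since their differential equations do not contain $u$. At a switch, $\dot v$ jumps by $\pm2\varepsilon\xi$, so the derivative of the left side jumps by $\pm2\varepsilon\lambda B\xi$. This jump must be zero, and $B\xi\ne0$. Hence
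$$\lambda(T/4)=\lambda(3T/4)=0 .$$

Next we show that these two zeros force $\psi\equiv0$. Equations (7) imply
$$\mu+\lambda M'\dot q=-\dot\lambda\,Me_k,$$
because both sides have the same inner products with $e_k$ and with every $Y_a$. This identity bounds $\mu$ in terms of $\lambda$ and $\dot\lambda$. Differentiating the second equation in (7) away from the switches, and using (2) and (4), bounds $\ddot\lambda$ in terms of $\psi$. Thus
$$|\psi|\le C(|\lambda|+|\dot\lambda|),\qquad |\ddot\lambda|\le C|\psi|,$$
where $C$ depends only on the model, $U$ and $\rho$.

By Rolle's theorem, $\dot\lambda$ also has a zero. In the supremum norm on $[0,T]$ we therefore have $\|\lambda\|\le T\|\dot\lambda\|$ and $\|\dot\lambda\|\le T\|\ddot\lambda\|$. Consequently
$$\|\psi\|\le C^2(T+T^2)\|\psi\|,$$
and $\psi\equiv0$ once $C^2(T+T^2)<1$. ∎

**Remark 1.** For the two-link pendubot ($N=k=2$), (5) gives $B=a_{12}^2\sin(2q_2)/a_{22}$. Lemmas 1 and 2 then give accessibility whenever $\sin 2q_2\ne0$, in agreement with [4].

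## IV. From Three Links to $N$ Links

### A. Three-Link Analysis

We need one configuration at which $B$ is indefinite. A three-link computation supplies it for every $N\geq3$.

**Lemma 3.** *Let $N\ge3$ and $k\ge2$, and choose a joint $j\notin\{1,k\}$. Let $q^*$ have $q_j=\pi/2$ and all other angles zero. Then $B_{jj}(q^*)=0$ and $B_{1j}(q^*)\ne0$.*

*Proof.* First let $N=3$. At $q^*$, the momentum $p=\sum_{l\ge k}\partial K/\partial\omega_l$ is
$$p=\begin{cases}a_{23}\omega_2+a_{33}\omega_3, & k=3,\\ a_{12}\omega_1+a_{22}\omega_2+a_{33}\omega_3, & k=2.\end{cases}$$
In both cases $p=0$ can be solved for $\omega_2$, leaving $\omega_1$ and $\omega_3$ free. In both cases (5) becomes
$$\tfrac12v^\top Bv=-a_{13}\,\omega_1\omega_3 .$$
This form vanishes when $v_1=\omega_1=0$, so $B_{jj}=0$. It takes both signs, so $B_{1j}\ne0$.

For general $N$, the entries $B_{jj}(q^*)$ and $B_{1j}(q^*)$ involve only motions of joints $1,j,k$. They can therefore be computed with all other joints locked at zero. The links then form three blocks, each with a common absolute angle. Summing the $a_{il}$ over these blocks turns (3) into the same expression with three angles and positive coefficients, so the computation above applies. ∎

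### B. $N$-Link Analysis

The proof in [4] is expressed through bracket coefficients $P_{ab}$, which equal $-B_{ab}/M_{kk}$ (Appendix B). It gives accessibility where some $P_{ab}\ne0$. By Sussmann's theorem, it gives STLC from the equilibrium points satisfying
$$B_{ab}\ne0\quad\text{and}\quad B_{aa}B_{bb}=0\qquad\text{for some actuated joints }a\ne b. \tag{8}$$
The following statement contains both conclusions.

**Theorem 4.** *Consider the $N$-link horizontal manipulator of Section III, with $N\ge3$ and exactly one unactuated joint.*

1. *If the first joint is actuated, the manipulator is accessible from every state with $B(q)\ne0$, and almost every state has this property. It is STLC from every equilibrium point at which $B(q)$ is indefinite. These include all equilibrium points satisfying (8), which form a nonempty set.*
2. *If the first joint is unactuated, there is no state from which the manipulator is accessible or STLC.*

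*Proof.* **Case 1: actuated first joint ($k\ge2$).**

By Lemma 3, condition (8) holds at $q^*$. In particular, the analytic function $B_{1j}$ is not identically zero, so its zero set has measure zero. Wherever (8) holds, the minor $B_{aa}B_{bb}-B_{ab}^2$ is negative, so $B$ is indefinite.

*Accessibility.* Let $x_0$ be a state with $B(q_0)\ne0$. Choose $\xi$ with $|\xi|<\rho$ and $B(q_0)\xi\ne0$. By Lemma 2, the input (6) is regular for every small $T$. By Lemma 1, its endpoint is an interior point of $\mathcal R(x_0,T)$.

*STLC.* Let $x_0=(q_0,0,0)$ with $B(q_0)$ indefinite. Choose vectors $\xi_\pm$ of norm less than $\rho$ with
$$\xi_+^\top B(q_0)\xi_+>0>\xi_-^\top B(q_0)\xi_-,$$
and let $\Xi$ be the segment joining them. The two vectors are independent, and the form has negative determinant on their span. Hence $B(q_0)\xi\ne0$ on $\Xi$. Fix any $T$ small enough for Lemma 2. By Lemma 1, it suffices to find an input (6), with $\xi\in\Xi$, for which $x(T)=x_0$.

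Under (6) we have $v=\varepsilon h(t)\xi$, where $h(t)=\int_0^t\sigma$. In particular, $v(T/2)=0$. The trajectory depends smoothly on $\varepsilon$ and is constant for $\varepsilon=0$, so $x(t)-x_0=O(\varepsilon)$ uniformly on $[0,T]$. Equations (4) then give, in turn,
$$p=O(\varepsilon^2),\qquad \dot q=\varepsilon h\,Y(q_0)\xi+O(\varepsilon^2),$$
and
$$p(T/2)=\frac{\varepsilon^2}{2}\,\xi^\top B(q_0)\xi\int_0^{T/2}h^2\,dt+O(\varepsilon^3).$$
Fix $\varepsilon$ so small that $p(T/2)$ is positive for $\xi_+$ and negative for $\xi_-$. By the intermediate value theorem, $p(T/2)=0$ for some $\xi\in\Xi$. With this input, the manipulator is at rest at time $T/2$.

Since $u(T-t)=u(t)$, the reversed curve
$$\tilde x(t)=\big(q(T-t),\,-p(T-t),\,-v(T-t)\big)$$
solves (4) with the same input. It agrees with $x(t)$ at $T/2$, so the two coincide by uniqueness. Therefore $x(T)=\tilde x(T)=x_0$, as required.

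**Case 2: unactuated first joint ($k=1$).**

The differences $\varphi_l-\varphi_i$ in (3) do not depend on $q_1$. Thus $M'=0$, and $p$ is constant for every input, admissible or not. Each reachable set lies in a level set of the coordinate $p$, so it has no interior point. ∎

**Corollary 4.1.** *In the setting of Theorem 4, if the first joint is actuated, the manipulator is STLC from almost every equilibrium point.*

*Proof.* Take $j$ as in Lemma 3. At any configuration, consider the velocities with $p=0$ for which only joints $1,j,k$ move. If $j>k$, then $\omega_i=\omega_1$ for all $i<k$. If $j<k$, then $\omega_l=\omega_N$ for all $l\ge k$. In either case, (5) is a product of two real linear forms in $(v_1,v_j)$. Hence
$$B_{11}B_{jj}-B_{1j}^2\le0$$
everywhere. This analytic function is nonzero at $q^*$, so it is negative almost everywhere. Where it is negative, $B$ is indefinite and Theorem 4 applies. ∎

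**Remark 2.** Some assumption on the link parameters is necessary. If $k=N$ and $l_{c_N}=0$, then $K$ does not depend on $q_N$, and $p$ is conserved as in Case 2. For an actuated first joint, no claim is made about STLC at equilibrium points where $B$ is not indefinite.

## V. Conclusions

This paper reproves the $N$-link theorem of [4], for $N\ge3$ and positive link parameters, without Lie brackets. When the first joint is actuated, an input with two switches gives accessibility wherever $B\ne0$. At an equilibrium point where $B$ is indefinite, the same input can be tuned to return the arm to its initial state, which gives STLC. Both conditions hold at almost every configuration, and the inputs are piecewise constant and arbitrarily small. When the first joint is unactuated, conservation of one coordinate excludes both properties.

## Appendix

### A. Model details

The center of mass of link $r$ is at $\sum_{i\le r}d_{ri}(\cos\varphi_i,\sin\varphi_i)$, where $d_{ri}=l_i$ for $i<r$ and $d_{rr}=l_{c_r}$. Adding the translational and rotational energies gives (3), with
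$$a_{il}=I_i\delta_{il}+\sum_{r\ge\max(i,l)}m_rd_{ri}d_{rl}>0 .$$
The matrix $M$ is positive definite because $K\ge\frac12\sum I_i\omega_i^2$.

Lagrange's equations have the form $M\ddot q+c(q,\dot q)=\sum_{a\ne k}\tau_ae_a$, with $c$ quadratic in $\dot q$. The vector $\ddot q-Y\dot v$ is a multiple of $e_k$, so multiplying by $Y^\top$ gives
$$\tau=(Y^\top MY)\,u+Y^\top c .$$
Since $Y^\top MY$ is positive definite, this is an invertible feedback between the torques $\tau$ and the input $u$. Near an equilibrium point, small $u$ gives small $\tau$.

### B. Comparison of notation

This computation serves only to match Theorem 4 with the conditions in [4]. Expanding $B_{ab}=Y_a^\top M'Y_b$ gives
$$-\frac{B_{ab}}{M_{kk}}=\frac{(M_{ak}M_{bk})'}{M_{kk}^2}-\frac{M_{ab}'}{M_{kk}}-\frac{M_{ak}M_{bk}M_{kk}'}{M_{kk}^3}.$$
The right side is the expression for $P_{ab}$ in [4], where the unactuated joint carries the label $1$.
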